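# Loss of Stable Orientation Maps at Long Interaction Range in a Model of Visual Cortical Development

Claude

*Autonomous unpublished manuscript*

**In Wolf's cubic Swift–Hohenberg model of the visual cortex, the pinwheel density $\pi$ is obtained by sending first the distance $r$ from threshold to zero and then the interaction range $\sigma$ to infinity. We show that no stable map survives the second limit at any fixed $0<r\le1$. Let nonlocal interactions dominate ($0<g<1$) and let the critical wavenumber be 1. If $C\sigma^{-11/5}\le r\le1$, then every bounded stationary solution on the plane is linearly unstable, with growth rate at least $c\min(r,r^2\sigma^2)$. The constants depend only on $g$. Exact periodic solutions attain this order of growth as $r\to0$ at any fixed value of $r\sigma^2$. In the unstable regime, on every sufficiently large square torus, all initial conditions outside a meagre set blow up in finite time.**

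## 1 Introduction

Orientation preference maps in the visual cortex contain point defects called pinwheels. Their number per squared column spacing is close to $\pi$ in distantly related mammals [3]. A leading explanation is that the maps self-organize under long-range interactions [2]. Kaschube, Schnabel and Wolf [1] calculated that, at the threshold of pattern formation, the average pinwheel density of this model tends to $\pi$ as the interaction range grows. They suggested that the threshold solutions may also classify the maps found above threshold.

Here we determine a limit to such an extension. At a fixed distance from threshold, increasing the range eventually destabilizes the model's planforms, and no other stationary map takes their place. The proof assumes only that the map is bounded, so it covers periodic, quasiperiodic, localized and disordered maps alike.

### 1.1 Modeling orientation maps

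A map is a complex field $z(x)$, $x\in\mathbb R^2$, whose zeros are the pinwheels. In units with $k_c=1$, the model of [1, 2] is

$$\partial_tz=rz-M^2z+N_3[z],\qquad M=1+\Delta,\tag{1}$$

$$N_3[z]=a|z|^2z-b\left(z\,K*|z|^2+\tfrac12\bar z\,K*z^2\right).$$

Here $a=1-g$, $b=2-g$, and $K(x)=(2\pi\sigma^2)^{-1}e^{-|x|^2/2\sigma^2}$. We fix $0<g<1$. The local cubic term then amplifies selectivity, the nonlocal term suppresses it, and $b-2a=g>0$. Unless noted otherwise, positive constants $c,C$ depend only on $g$.

A *stationary map* is a bounded time-independent solution of (1). By elliptic regularity, all its derivatives are bounded. The linearization of (1) at such a map is self-adjoint on $L^2(\mathbb R^2;\mathbb C)$, viewed as a real Hilbert space. The top of its spectrum is the *growth rate* $\lambda(z)$, and the map is unstable if $\lambda(z)>0$.

### 1.2 Weakly nonlinear analysis

For $r\to0$ at fixed large $\sigma$, the amplitude equations of (1) select essentially complex planforms. These consist of $n\approx\sigma$ plane waves of equal amplitude on the unit circle, no two of them antiparallel [1, 2]. The density $\pi$ is their limit as $n\to\infty$. The model has been simulated above threshold [3], and phase diagrams are available for other kernels [4].

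For a real field in one dimension and a fixed kernel, Kuehn and Throm [5] justified the amplitude equation. Morgan and Dawes [6] showed formally that it becomes nonlocal when the kernel is as wide as the modulation length, and studied its solutions numerically. That scaling, $r\sigma^2\sim1$, is the crossover in our bound. We know of no earlier result that excludes all stable stationary maps of (1).

## 2 Calculation of growth rates

### 2.1 Real fields and spatial means

For a map $z$ and a perturbation $w$, put

$$u=\sqrt2\,\mathrm{Re}(e^{i\phi}z),\qquad v=\sqrt2\,\mathrm{Re}(e^{i\phi}w),\qquad V=bK*u^2-r.$$

*Integrals and means of these real fields include the average over $\phi\in[0,2\pi)$.* Since $uv=\mathrm{Re}(\bar zw)+\mathrm{Re}(e^{2i\phi}zw)$, stationarity reads

$$\int Mu\,Mv+Vuv-\tfrac{2a}3u^3v=0\tag{2}$$

for all $w\in C_c^\infty$. Likewise, $\lambda(z)\le\mu$ is equivalent to

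$$H(w):=\int(Mv)^2+Vv^2-2au^2v^2+2b\,uv\,K*(uv)\ \ge\ -\mu\int v^2\tag{3}$$

for all such $w$.

Fix a smooth cutoff $0\le\chi_0\le1$ that is supported in the unit disc and equals 1 on the disc of radius $1/2$. Let $\langle f\rangle$ be the limit of the averages of $f$ with weight $\chi_0(x/R)^2$, along a fixed ultrafilter $R\to\infty$. This mean is positive and translation invariant on bounded functions. Inserting these cutoffs in (2) and (3) shows that both hold with means in place of integrals, whenever $w$ and all its derivatives are bounded.

Write $f_h=f(\cdot+h)$. By Bochner's theorem, a bounded uniformly continuous field has a positive spectral measure $\nu_f$, with $\langle\bar ff_h\rangle=\int e^{ik\cdot h}d\nu_f(k)$. We abbreviate

$$m=\langle u^2\rangle,\qquad F=\langle u^4\rangle,\qquad D=\langle(Mu)^2\rangle,\qquad U=\sup u^2 .$$

In Sections 2.1–2.4 we assume $C_0\sigma^{-11/5}\le r\le1$, where the large constant $C_0$ is chosen last. In particular, $\sigma$ is large. Put $\mu=\max(\lambda(z),0)$. To prove a lower bound on $\mu$, we may assume $\mu\le r/2$.

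The plane wave $w=e^{ix_1}$ has $Mv=0$, $v^2\le2$ and $\langle v^2\rangle=1$. For it, (3) gives $-\mu\le-r+6bm$, and hence

$$m\ge r/24.\tag{4}$$

### 2.2 Large range of interactions

We first perturb the map by a localized copy of itself, as is customary in Liouville theorems for stable solutions [7]. Let $\ell^2=a\sigma^2/6b$ and $\chi=\chi_0((x-x_0)/\ell)$. The bound $K\le1/\pi\sigma^2$ and the Cauchy–Schwarz inequality give

$$2b\int\chi u^2\,K*(\chi u^2)\le\tfrac a3\int\chi^2u^4.$$

Equation (2) with $w=\chi^2z$, followed by (3) with $w=\chi z$, yields

$$\int(M(\chi u))^2+V\chi^2u^2=I+\tfrac{2a}3\int\chi^2u^4,\qquad a\int\chi^2u^4\le I+\mu\int\chi^2u^2,\tag{5}$$

where

$$I=\int(2\nabla\chi\cdot\nabla u+u\Delta\chi)^2-2|\nabla\chi|^2u\,Mu.$$

Let $X,Y,Z$ be the suprema of $\int u^4$, $\int u^2$, $\int(Mu)^2$ over discs of radius $\ell$. Integration by parts bounds $\int|\nabla u|^2$ on such a disc by $C(Y+Z)$, so $|I|\le C\sigma^{-2}(Y+Z)$. We cover each disc by boundedly many discs of radius $\ell/2$ and use $V\ge-r$. Then (5) gives

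$$X\le C\mu Y+C\sigma^{-2}(Y+Z),\qquad Z\le C(rY+X)+C\sigma^{-2}(Y+Z).$$

For large $\sigma$, the terms $\sigma^{-2}Z$ can be absorbed. Together with $Y^2\le\pi\ell^2X$, this gives

$$Z\le C(r+\sigma^{-2})Y,\qquad X\le C(\mu+\sigma^{-2})Y,\qquad Y\le C(1+\mu\sigma^2).\tag{6}$$

The interior elliptic estimate for $M$ on unit discs adds

$$U\le C\left(Z+X^{1/2}\right).\tag{7}$$

Since $m\le Y/\pi\ell^2$, Eqs. (4) and (6) imply $r\le C(\mu+\sigma^{-2})$. There is therefore a constant $C_1$ such that

$$\mu\ge cr\qquad\text{if }r\sigma^2\ge C_1.\tag{8}$$

### 2.3 Intermediate range of interactions: Fourth moments

Now let $r\sigma^2\le C_1$. In this range we will modulate only those waves in the map that lie in a narrow sector of directions. Its width is

$$\alpha=\varepsilon r\sigma^2 .$$

Then $\alpha\le\varepsilon C_1$ and $\alpha^5\sigma\ge(\varepsilon C_0)^5$. By choosing first $\varepsilon$ small and then $C_0$ large, we make $\alpha$ as small and $\alpha^5\sigma$ as large as needed. The constants $c,C$ below do not depend on these choices.

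We will use

$$U\le C/\sigma,\qquad m^2\le F\le Um,\qquad D\le25F,\qquad\langle(M^2u)^4\rangle\le CU^4F.\tag{9}$$

The first bound follows from (6) and (7). The third follows from (4) and from (2) with $w=z$, which reads

$$D+\langle Vu^2\rangle=\tfrac{2a}3F.\tag{10}$$

The last holds because $r\le24U$, so that (1) gives $|M^2z|\le CU|z|$ pointwise.

Let $G$ be the Gaussian probability density with Fourier transform $\psi(k)=e^{-|k|^2/\alpha^2}$. Define $\|f\|_G^2=\langle\bar f\,G*f\rangle=\int\psi\,d\nu_f$ and

$$P=\|u^2\|_G^2,\qquad B=\int G(h)\,\|uu_h\|_G^2\,dh.$$

We show that $3P-F$ is close to $3B$, and that $B\ge c\alpha F$. The underlying fact, used by Zygmund [8], is that four unit vectors with sum zero form two antiparallel pairs. We need a version for fields whose spectrum is only close to the circle.

Let $\mathfrak m(k_1,\dots,k_4)$ be a finite sum of polynomials times Fourier transforms of finite measures. Define $[\mathfrak m]$ by applying this multiplier to $u(x_1)\cdots u(x_4)$, setting all $x_j=x$, and taking the mean. By translation invariance, $[\mathfrak m]$ depends only on the restriction of $\mathfrak m$ to $\sum k_j=0$.

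On that subspace, put $\xi_j=k_j+k_4$ for $j=1,2,3$, and let $e_j=1-|k_j|^2$ be the symbol of $M$ on the $j$th factor. Then

$$\sum_{j=1}^3|\xi_j|^2=\sum_{j=1}^4|k_j|^2,\qquad 2\,\xi_1\cdot\xi_2=e_1+e_2-e_3-e_4,\tag{11}$$

and similarly for the other scalar products. Expanding the product below and using the first identity gives

$$\mathcal R:=\Big[\prod_{j=1}^3(1-\psi(\xi_j))\Big]=F-3P+3B-\langle(G*u)^4\rangle.\tag{12}$$

The three vectors $\xi_j$ lie in a plane, so their Gram determinant vanishes:

$$|\xi_1|^2|\xi_2|^2|\xi_3|^2=\sum_{\rm cyclic}|\xi_1|^2(\xi_2\cdot\xi_3)^2-2(\xi_1\cdot\xi_2)(\xi_2\cdot\xi_3)(\xi_3\cdot\xi_1).$$

Write $1-\psi(\xi_j)=\alpha^{-2}|\xi_j|^2\beta_j$, where $\beta_j=\int_0^1\psi(\sqrt\tau\,\xi_j)\,d\tau$. The symbol in (12) becomes

$$\alpha^{-4}\sum_{\rm cyclic}(1-\psi(\xi_1))\beta_2\beta_3\,(\xi_2\cdot\xi_3)^2-2\alpha^{-4}\Big(\frac{\xi_1\beta_1}\alpha\cdot\frac{\xi_2\beta_2}\alpha\Big)\beta_3\,(\xi_2\cdot\xi_3)(\xi_3\cdot\xi_1).$$

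Each of $1-\psi$, $\beta_j$ and $\xi_j\beta_j/\alpha$ is the Fourier transform of a measure of total variation at most $C$. For the last one, this follows from $\int_0^1\tau^{-1/2}d\tau=2$. By (11), the remaining factors are quadratic in the $e_j$. Thus $M$ acts either once on each of two factors or twice on one factor. Hölder's inequality and (9) give

$$|\mathcal R|\le C\alpha^{-4}\left(UD+\langle(M^2u)^4\rangle^{1/4}F^{3/4}\right)\le C\alpha^{-4}\sigma^{-1}F.$$

For the last term of (12), write $G*u=e^{-1/\alpha^2}u+u'$. Convexity gives $|\psi(k)-e^{-1/\alpha^2}|\le\big|1-|k|^2\big|$, so $\langle u'^2\rangle\le D$. Also $u'^2\le4U$. Hence $\langle(G*u)^4\rangle\le8e^{-4/\alpha^2}F+32UD$. Altogether,

$$|3P-F-3B|\le\eta\,\alpha F,\qquad\eta=C\left(\alpha^{-5}\sigma^{-1}+\alpha^{-1}e^{-4/\alpha^2}\right),\tag{13}$$

where $\eta$ can be made as small as we wish. Since $B\ge0$, it follows that $P\ge F/4$.

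To bound $B$ from below, let $A_tu$ be the average of $u_h$ over the circle $|h|=t$. Its multiplier is the Bessel function $J_0(t|k|)$, which differs from $J_0(t)$ by at most $t\big|1-|k|^2\big|$. Therefore

$$\|uA_tu-J_0(t)u^2\|_G^2\le t^2UD.$$

Jensen's inequality on each circle, together with $\int_0^RJ_0(t)^2\,t\,dt\sim R/\pi$, now gives

$$B\ge\int G(h)\left(\tfrac12J_0(|h|)^2P-|h|^2UD\right)dh\ge c\alpha P-4\alpha^{-2}UD\ge c\alpha F.\tag{14}$$

### 2.4 Intermediate range of interactions: Unstable perturbations

Put $\omega=\sqrt G$. The part of $u$ with wavevectors near $p$ is

$$f_p(x)=\int\omega(h)e^{-ip\cdot h}u(x+h)\,dh.$$

We modulate it perpendicularly to $p$:

$$v=\sqrt2\,\mathrm{Re}\big(e^{i(\theta+q\cdot x)}f_p\big),\qquad q=\tau p^\perp/|p|.$$

The operator $u\mapsto v$ is real and linear. Applying it to the real and imaginary parts of $z$ therefore gives an admissible $w$.

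We average the mean version of (3) over $\theta\in[0,2\pi)$ and $\tau\in[-\kappa,\kappa]$, where $\kappa=60/(a\sigma)\le\alpha$. We then integrate with respect to $dp/(2\pi)^2$. These operations commute with the mean, because $f_p$ and its derivatives decay rapidly in $p$, uniformly in $x$.

By Plancherel's theorem, $v^2$ becomes $G*u^2$, so the right side of (3) becomes $-\mu m$. The terms on the left are estimated as follows.

*Linear term.* Since $p\cdot q=0$,

$$1-|k+q|^2=1-|k|^2-\tau^2-2(k-p)\cdot q.$$

We square this and integrate against $\hat\omega(k-p)^2\,d\nu_u(k)\,dp/(2\pi)^2$. Terms odd in $\tau$ cancel, and the probability density $\hat\omega^2/(2\pi)^2$ has second moment at most $C\alpha^2$. The result is at most

$$D+C\kappa^2\left(\sqrt{mD}+\alpha^2m\right)\le D+C\alpha^2\sigma^{-2}m.$$

Here we used $D\le25Um\le\alpha^4m$.

*Potential terms.* These become $\langle V\,G*u^2\rangle-2aP$. Because $\hat K\ge0$ and $\psi\le1$, we have $\langle V\,G*u^2\rangle\le\langle Vu^2\rangle$.

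*Nonlocal response.* After averaging over $\theta$, the last term of $H$ is $2b\int\hat K(k+q)\,d\nu_{uf_p}(k)$. Since $|q|\le\alpha$ and $\alpha^2\sigma^2\ge8$,

$$\hat K(k+q)\le e^2\,\psi(k)\,e^{-\sigma^2|k+q|^2/4}.$$

The $\tau$-average of the last factor is at most $\sqrt\pi/\kappa\sigma$. Plancherel's theorem gives $\int\|uf_p\|_G^2\,dp/(2\pi)^2=B$. This term is thus at most $2be^2\sqrt\pi\,B/\kappa\sigma\le aB$.

Adding the three estimates and using (10), (13) and (14), we obtain

$$-\mu m\le-\tfrac{2a}3(3P-F)+aB+C\alpha^2\sigma^{-2}m\le-c\alpha F+C\alpha^2\sigma^{-2}m.$$

Since $F/m\ge m\ge r/24$,

$$\mu\ge c\alpha r-C\alpha^2\sigma^{-2}=(c\varepsilon-C\varepsilon^2)\,r^2\sigma^2.$$

The coefficient is positive for small $\varepsilon$. Together with (8), this proves the main result.

**Theorem 1.** *For each $0<g<1$ there are $c,C_0>0$ such that, whenever $C_0\sigma^{-11/5}\le r\le1$, every bounded stationary solution of (1) on $\mathbb R^2$ satisfies*

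$$\lambda(z)\ge c\min(r,\,r^2\sigma^2).$$

### 2.5 Planforms that attain the bound

Fix $s>0$, and let $r\to0$ with $\sigma^2=s/r$. The points of the lattice $5^{-j}\mathbb Z^2$ on the unit circle form the set

$$S=\{i^l\zeta^h:0\le l\le3,\ |h|\le j\},\qquad\zeta=(3+4i)/5.$$

They equidistribute as $j\to\infty$, because $\zeta$ is not a root of unity. Fix $j$ so that their discrepancy $\delta$ over arcs is at most $\min(1,s)$. Write $|S|=2n$, and note that $1/2n\le\delta$.

*Existence.* On a torus, (1) is a gradient flow for

$$E[z]=\|Mz\|^2-r\|z\|^2+\tfrac12Q[z],\qquad Q[z]=\int bu^2K*u^2-\tfrac{2a}3u^4,$$

where $\|\cdot\|$ is the $L^2$ norm. Take the torus of side $2\pi5^j$, with normalized measure. As $\sigma\to\infty$, $Q$ converges uniformly on bounded subsets of $H^2$ to

$$Q_\infty[y]=b\langle|y|^2\rangle^2+\tfrac b2|\langle y^2\rangle|^2-a\langle|y|^4\rangle.$$

The kernel of $M$ consists of the fields $y=\sum_{k\in S}A_ke^{ik\cdot x}$. A nonzero sum of two unit vectors determines the pair, so on this kernel

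$$Q_\infty[y]=g\langle|y|^2\rangle^2+\tfrac g2|\langle y^2\rangle|^2+a\sum_{k\in S}\left(|A_k|^4+2|A_kA_{-k}|^2\right)\ge\Big(g+\frac an\Big)\langle|y|^2\rangle^2.$$

The minimizers of $-\langle|y|^2\rangle+Q_\infty/2$ on the kernel are therefore the essentially complex planforms with $n$ equal amplitudes and $\langle|y|^2\rangle=1/(g+a/n)$.

Now minimize $r^{-2}E[\sqrt r\,y]$ over a fixed closed ball in $H^2$ whose interior contains these planforms. A minimizer $y_r$ exists by weak compactness, and $\|My_r\|^2=O(r)$. Its component orthogonal to the kernel thus tends to zero in $H^2$, and every limit point is one of the planforms. For small $r$, the minimizer is interior. Hence $z=\sqrt r\,y_r$ is a stationary map, uniformly within $o(\sqrt r)$ of a planform of intensity $m=r/(g+a/n)$.

*Growth rate on the whole plane.* Up to an error $o(r)\|w\|^2$ in $H$, we may take

$$u=\sum_{k\in S}c_ke^{ik\cdot x},\qquad|c_k|^2=m/2n,\qquad V=bm-r.$$

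We estimate (3) for each $\phi$ separately, using the unitary Fourier transform for $v$ and $uv$. We may assume that $\hat v$ is supported where $\big|1-|k|^2\big|\le r^{1/4}$. Indeed, the complementary part $v''$ contributes at least $r^{1/2}\|v''\|^2$ to the first term of $H$, while the other terms have operator norm $O(r)$. Discarding $v''$ therefore costs $O(r^{3/2})\|v\|^2$.

Fix $d\le1$ so that the discs of radius $d$ about the points of $S$ are disjoint. We have

$$\|uv\|^2=\sum_{k,k'}c_k\bar c_{k'}\int\hat v(\xi-k)\,\overline{\hat v(\xi-k')}\,d\xi.$$

For $k\ne k'$ and small $r$, the integrand is supported within distance $d$ of $0$ or of $k+k'$. Since $v$ is real, it is invariant under $\xi\mapsto k+k'-\xi$. Let $I_{kk'}$ be the integral restricted to $|\xi|<d$. The full integral equals $2I_{kk'}$ for $k'\ne\pm k$, and $I_{kk'}$ for $k'=-k$. Thus

$$\|uv\|^2=m\|v\|^2+2\int_{|\xi|<d}|\widehat{uv}|^2-2\sum_k|c_k|^2I_{kk}-\sum_kc_k\bar c_{-k}I_{k,-k}.$$

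The last two terms together are nonpositive, by the Cauchy–Schwarz inequality. Since $r-gm=am/n\le Cr\delta$, we find

$$H\ge\|Mv\|^2-(Cr\delta+o(r))\|v\|^2+2\int_{|\xi|<d}(b\hat K-2a)\,|\widehat{uv}|^2.\tag{15}$$

The factor $b\hat K-2a$ is nonnegative for $|\xi|\le c/\sigma$, because $b>2a$. For the remaining $\xi$ and any $\mu>0$, the Cauchy–Schwarz inequality gives

$$|\widehat{uv}(\xi)|^2\le\Gamma(\xi)\sum_k\left((1-|\xi-k|^2)^2+\mu\right)|\hat v(\xi-k)|^2,$$

where

$$\Gamma(\xi)=\frac m{2n}\sum_k\frac1{(2k\cdot\xi-|\xi|^2)^2+\mu}.$$

As a function of the angle of $k$, the summand has average at most $C/(|\xi|\sqrt\mu)$ and total variation at most $4/\mu$. By Koksma's inequality, its average over $S$ differs from the angular average by at most $\delta$ times the variation. Hence, for $c/\sigma\le|\xi|<d$,

$$\Gamma(\xi)\le Cr\min\left(\frac1\mu,\ \frac\sigma{\sqrt\mu}+\frac\delta\mu\right).$$

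Take $\mu=C_2r\min(1,s)$, with $C_2$ large and depending only on $g$. Then $4a\Gamma\le1$. Because the discs are disjoint, the last term of (15) is at least $-\|Mv\|^2-\mu\|v\|^2$. Thus $\lambda(z)\le\mu+Cr\delta+o(r)$, which proves the following.

**Theorem 2.** *For each $0<g<1$ there is a constant $C$ with the following property. For every $s>0$ and all sufficiently small $r$, depending on $g$ and $s$, Eq. (1) with $\sigma^2=s/r$ has a periodic stationary solution whose growth rate on the whole plane satisfies*

$$\lambda(z)\le C\min(r,\,r^2\sigma^2).$$

### 2.6 Development on a finite cortex

Fix parameters as in Theorem 1, and consider (1) on a square torus of side $L$. It defines a smooth local semiflow on $H^2$, and a solution continues as long as $\|z\|_\infty$ stays bounded.

*All equilibria are unstable for large $L$.* Suppose instead that tori with $L\to\infty$ carry equilibria with $H\ge0$ on periodic perturbations. The periodized kernel is eventually at most $1/\pi\sigma^2$, so the derivation of (6) and (7) applies with $\mu=0$. It bounds these equilibria uniformly. A subsequence converges locally smoothly to a stationary map on the plane, with $H(w)\ge0$ for all $w\in C_c^\infty$. This contradicts Theorem 1.

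Fix such a large $L$. From here on, constants may depend on all parameters.

*Global solutions have bounded energy.* We first show that $N_3[y]\not\equiv0$ for every continuous $y\not\equiv0$. Otherwise $a|y|^2\ge\frac b2K*|y|^2$ wherever $y\ne0$. The right side has a positive minimum, so by continuity $y$ vanishes nowhere. Integration then gives $2a\ge b$, contrary to $g>0$.

Put $N=\|z\|^2$. The set $\{\|y\|=1,\ \|My\|^2\le2\}$ is compact in the uniform norm, so $\|N_3[y]\|_{H^{-2}}\ge c$ on it. By homogeneity, there is an $N_0$ such that

$$\|\dot z\|^2\ge cN^3\qquad\text{if }\|Mz\|^2\le2N\text{ and }N\ge N_0.\tag{16}$$

We now adapt Levine's concavity argument [9]. With $W=-E$,

$$\dot W=2\|\dot z\|^2\ge\frac{\dot N^2}{2N},\qquad\dot N=4W+2\left(\|Mz\|^2-rN\right).\tag{17}$$

Suppose that $W$ exceeds a sufficiently large constant at some time, and hence at all later times. There are two cases at each such time.

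- If $\|Mz\|^2\ge rN$, then $\dot N\ge4W$. Hence $W/N^2$ has nonnegative derivative, and $\dot W\ge8W^2/N$.
- If $\|Mz\|^2<rN$, then $W\le C(N+N^2)$, so $N$ is large. Now (16) gives $\dot W\ge cN^3\ge cW^{3/2}$. Moreover, $\frac d{dt}\log(W/N^2)\ge cN^3/W-8W/N$, which is positive whenever $W/N^2$ is below a fixed constant.

Thus $W/N^2$ stays bounded away from zero, and $\dot W\ge cW^{3/2}$ in both cases, with $c$ depending on the solution. This forces blow-up in finite time.

*Global solutions converge.* Along a global solution the energy is bounded, so $\|\dot z(t_j)\|\to0$ for some times $t_j\to\infty$. At these times, (17) gives $\|Mz\|^2\le N+C+o(\sqrt N)$, and (16) then shows that $N$ is bounded. By (1), $z(t_j)$ is bounded in $H^4$. A subsequence converges in $H^2$ to an equilibrium $z_*$.

The energy is analytic on $H^2$ and has a Fredholm Hessian. The Łojasiewicz–Simon inequality [10, 11] therefore gives, for some $0<\vartheta\le1/2$,

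$$|E[z]-E[z_*]|^{1-\vartheta}\le C\|E'[z]\|_{H^{-2}}$$

in an $H^2$ neighborhood of $z_*$. As long as the orbit stays there after $t_j$, its length in $L^2$ is at most $C(E[z(t_j)]-E[z_*])^\vartheta$, which tends to zero. Parabolic smoothing bounds the same piece of orbit in $H^3$. By interpolation, for large $j$ the orbit never leaves the neighborhood, and it converges to $z_*$ in $H^2$.

*Convergence is exceptional.* We use the standard cone argument for stable sets (cf. [12]). Let $\Pi\ne0$ project onto the unstable eigenspace of an equilibrium, and let $\gamma$ be its smallest positive eigenvalue. Choose a closed $H^2$ ball about the equilibrium on which the nonlinear remainder is $\gamma/4$-Lipschitz in $L^2$.

For the difference $y$ of two orbits that stay in this ball forever, put $\Xi=\|\Pi y\|^2-\|y-\Pi y\|^2$. Whenever $\Xi>0$,

$$\dot\Xi\ge2\gamma\|\Pi y\|^2-\tfrac\gamma2\|y\|^2\ge\gamma\,\Xi.$$

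Since $y$ is bounded, $\Xi\le0$ at all times.

Consider the initial data whose orbits lie in the ball for all $t\ge j$. They form a relatively closed subset of the open domain of the time-$j$ map. At an interior point of this subset, the derivative of that map would have its range in the proper closed cone $\Xi\le0$.

However, this range is dense in $L^2$, because the adjoint equation has backward uniqueness. Precisely, a solution of $\dot y+M^2y=\mathcal B(t)y$, with $\mathcal B(t)$ uniformly bounded on $L^2$, that vanishes at one time vanishes at all earlier times [13].

The subset is therefore nowhere dense. The interiors of countably many such balls cover all equilibria. Taking the union over these balls and over $j\in\mathbb N$ proves the last result.

**Theorem 3.** *Under the hypotheses of Theorem 1, there is an $L_0(g,r,\sigma)$ such that, on every square torus of side $L\ge L_0$, the initial data with global solutions form a meagre subset of $H^2$. For all other initial data, $\|z(t)\|_\infty$ becomes unbounded in finite time.*

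## 3 Discussion

For $0<g<1$ and $0<r\le1$, a stable stationary map on the plane can exist only if

$$\sigma<(C_0/r)^{5/11}.$$

The calculation of [1] takes $r\to0$ first and is not contradicted. It cannot, however, be made uniform in $\sigma$ on any interval $0<r<r_0$. Any sequence of stable maps that approaches the infinite-range limit, in which the density $\pi$ was derived, must have $r\sigma^2\to0$.

One might expect the threshold theory to hold whenever the range is a sufficiently small fixed fraction of the modulation length $r^{-1/2}$. Theorem 1 shows that this is not enough. A narrow sector of waves can be modulated sideways at very little linear cost, on a scale that the nonlocal suppression does not resolve. The gain $\alpha r$ and the cost $\alpha^2/\sigma^2$ produce the rate $r^2\sigma^2$. By Theorems 1 and 2, the least unstable map has growth rate of exact order $\min(r,r^2\sigma^2)$ as $r\to0$ at fixed $r\sigma^2$.

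We do not claim that the exponent $11/5$ is optimal. Heuristically, the mechanism should persist until the sector is as narrow as the mode spacing $1/\sigma$, which suggests a threshold near $r\sim\sigma^{-3}$. We have not proved this. Nor have we evaluated the constants, so the theorems do not decide stability for the ranges of a few column spacings found in real cortices.

The results concern the cubic model (1). A theory that selects stable maps at fixed $r$ and arbitrarily long range will need a different nonlinearity, for instance one with local saturation, and its pinwheel density will have to be derived for that nonlinearity.
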